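# The Cardinality Capacity of Shared Policies in Sampled-Data PDE Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy shared by the agents of a swarm can often control a partial differential equation (PDE) at swarm sizes it was never trained on. We determine how far this transfer can go when time is sampled, the agents' forces add, the total forcing is bounded, and the field suffers disturbances of size $\delta$. Let $p_M$ be the probability that a policy, which is not told $M$, succeeds with $M$ independently placed agents. We call the supremum of $\sum_M p_M/M$ over policies the **cardinality capacity**. It measures the logarithm of the range of sizes that one policy can serve.

Consider holding a smooth parabolic PDE, and its forcing, within a small distance $r$ of an unstable equilibrium with stabilizable linearization. We prove that, as $r/\delta\to\infty$, the capacity is
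$$(2+o(1))\,\frac{\log^2(r/\delta)}{\lambda},$$
where $\lambda$ is the instability exponent per sample. The upper bound covers policies with arbitrary memory, randomness and sensing. It is attained by combining any Lipschitz, exponentially stabilizing policy with a protocol in which the agents count themselves through the field. The protocol uses the model, a common clock, private coins and finitely many real registers. For $r\le\sqrt\delta$ it needs one local scalar sensor per agent and tolerates arbitrarily uneven swarms with an agent near each training position. For larger $r$ it observes the whole field. For steering a nonlinear PDE to a target in $T$ steps, with $1\ll T=\delta^{-o(1)}$, we prove under boundedness and nondegeneracy assumptions that the capacity is $(2+o(1))\,T\log(1/\delta)$.

## 1. Introduction

Distributed control of heat transfer, reactions and fluid flow relies on many actuators, and their number at deployment is rarely the number used in training. Zanotta et al. (2026) address this with CINOC, in which all agents query one neural operator policy. The agents exchange no messages and do not know the population size $M$. Their policies nevertheless transfer to larger swarms, with reported factors between $1.3$ and $64$. The authors call this *cardinality invariance*. They attribute it to *self-normalization*: agents sense their combined effect in the field and scale their actions down like $1/M$.

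Their theorem concerns policy gradients for linear dissipative equations whose forcing is already divided by $M$. It leaves open the question behind the experiments: **over what range of swarm sizes can one policy work?** Forces add, so $M$ multiplies the loop gain. An action that is safe for a huge swarm is lost in the noise when the swarm is small. An action that suits a small swarm makes a huge one overshoot before the next sample arrives.

We answer the question to leading order, including the constant.

**Contributions:**

**(1) An integral constraint on all shared policies.** Suppose a task requires intervention within $T$ samples, and the forcing budget is $\Gamma$ times the level that noise can conceal. Then $\sum_Mp_M/M\le(2+o(1))T\log\Gamma$ for every architecture and training method (Theorem 5.1).

**(2) The capacity of stabilization.** Near a stabilizable unstable equilibrium, the capacity is $(2+o(1))\log^2(r/\delta)/\lambda$ (Theorem 5.2). This includes the nonlinear regime in which $r$ is small but fixed and $\delta\to0$.

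**(3) Optimal self-normalization from local sensing.** For $r\le\sqrt\delta$, local sensors attain the same law for every swarm with an agent near each training position (Theorem 5.3). After a counting phase, each action is inversely proportional to the local population.

**(4) The capacity of steering.** For nonlinear PDEs far from equilibrium, under hypotheses (R1)–(R3) and with whole-field sensing, the bound in (1) is attained (Theorem 5.4).

## 2. Related Work

**Shared Policies for PDE Control:** Peitz et al. (2024) and Guastoni et al. (2023) use parameter sharing to control PDEs with many actuators. Zanotta et al. (2026) study transfer across populations on a fixed domain. We take from them the unnormalized actuation model and the idea that the field can supply the normalization. Their formal conjecture concerns policies optimized separately for each $M$. We study the fixed-policy transfer that it was proposed to explain.

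**Uncertain Gains and Adaptive Control:** For the scalar plant $z_{t+1}=\rho z_t+ku_t$ with $\rho>1$, linear time-invariant control can stabilize an interval of positive gains only if its endpoint ratio is below $((\rho+1)/(\rho-1))^2$ (Tannenbaum, 1980; Khargonekar and Tannenbaum, 1985). In continuous time, fast periodic probing gives near-optimal performance on compact sets of first-order plants (Luo and Miller, 2002). Limits on arbitrary adaptive controllers appear in Xie and Guo (2000) and Chen and Hazan (2021). Closest to our criterion, Ho (2026) finds the exact minimax peak for a scalar plant with an unknown pole and a known input gain. Using the disturbance to erase weak probes is a standard device, also used there. Our uncertainty is the number of controllers, and we know of no earlier sharp law for it.

**Counting Anonymous Agents:** Estimating a population through a shared channel is classical in distributed computing (Greenberg et al., 1987; Newport and Zheng, 2018). In those models simultaneous transmissions cause no physical damage. Our protocol borrows several ideas: increasing activity from a safe level (Afek et al., 2011), random-sign sums (Alon et al., 1999), multiplicative power control (Foschini and Miljanic, 1993), input shaping (Singer and Seering, 1990) and parity residuals (Chow and Willsky, 1984).

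**Harmonic Renewal Measures:** Sums of the form $\sum_MM^{-1}\mathbb P(S_M\in\cdot)$ and their logarithmic transforms are classical for random walks (Spitzer, 1956; Greenwood et al., 1982). We use that transform to prove a bound that needs no moments and is independent of dimension.

## 3. Problem Formulation

Let $H$ and $E$ be real separable Hilbert spaces of states and forcing fields. Let $\Omega$ be a compact spatial domain and $b:\Omega\to E$ a continuous actuator profile, such as a Gaussian centered at the agent. Agents at $\xi_1,\dots,\xi_M$ drive the sampled PDE
$$z_{t+1}=\Psi(z_t,f_t)+w_t,\qquad f_t=\sum_{i=1}^Mb(\xi_i)\,u_{i,t},\qquad t=0,1,\dots\tag{1}$$
Here $\Psi$ is the solution map over one sampling period $\Delta t$, and $u_{i,t}\in\mathbb R$. Agent $i$ has access to $\tilde z_{i,t}=z_t+e_{i,t}$.

A **shared policy** is a measurable rule that computes $u_{i,t}$ from $t$, $\xi_i$, the observations $\tilde z_{i,0},\dots,\tilde z_{i,t}$, private coins and a common random seed. All agents use the same rule, and $M$ is not an input.

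An adversary chooses the initial state and errors with $\|w_t\|,\|e_{i,t}\|\le\delta$. It knows the positions and everything that has happened so far, including the current actions when it chooses $w_t$. It does not know future coins. We consider two tasks.

- **Hold.** Given $\|z_0\|\le\delta$, keep $\|z_t\|\le r$ and $\|f_t\|\le r$ for all $t$.
- **Reach.** Given $z_0\in\mathcal Z_0$, achieve $\|z_T-z_{\rm target}\|\le r$ with $\|f_t\|\le F$ for $t<T$.

Fix a probability measure $\nu$ with full support on $\Omega$, and draw the positions independently from $\nu$. Let $p_M(\pi)$ be the infimum over adversaries of the success probability of $\pi$. The **cardinality capacity** of a task is
$$\mathcal C=\sup_\pi\sum_{M\ge1}\frac{p_M(\pi)}M.\tag{2}$$
A policy that works for all $M\in[M_0,N]$ scores about $\log(N/M_0)$ or more. All logarithms are natural.

## 4. Methodology

We start from a policy trained with one agent at each of $m$ distinct *stations* $x_1,\dots,x_m$. Write $\mathcal G_c(z)=\mathcal G_\theta(z,x_c)$ for its action at station $c$. We surround the stations by small disjoint open *cells* $D_c$, which depend only on the plant, the trained policy and the fixed data in our hypotheses. Cell $c$ contains an unknown number $M_c$ of agents. A swarm is *covering* if every $M_c\ge1$. Agents outside the cells stay idle.

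**Normalization.** Each agent in $D_c$ computes a weight $\hat\kappa_i\approx1/M_c$ and then applies
$$u_{i,t}=\hat\kappa_i\,\mathcal G_c(\tilde z_{i,t}).\tag{3}$$

**Probes and readings.** To find its weight, the agent emits probes $v_{i,t}$ and computes readings $y_{i,t}$ using a linear sensor $\ell_c$. With whole-field sensing it uses
$$u_{i,t}=v_{i,t},\qquad y_{i,t}=\ell_c\big(\tilde z_{i,t+1}-\Psi(\tilde z_{i,t},0)\big).\tag{4}$$
With local sensing it uses
$$u_{i,t}=\sum_{j=0}^kP_j\,v_{i,t-j},\qquad y_{i,t}=\sum_{j=0}^kP_j\,\ell_c(\tilde z_{i,t+1-j}),\tag{5}$$
where terms at negative times are zero. The monic polynomial $P(x)=\sum_jP_jx^{k-j}$ annihilates the unstable and slow modes of the linearization. The first filter prevents probes from leaving a trace in these modes. The second removes their growth from the reading.

**Counting protocol.** Given a population bound $N$, a dynamic range $\Gamma\le1/\delta$ and $\epsilon\in(0,1/20)$, set
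$$q=\Gamma^\epsilon,\qquad\vartheta=q\delta,\qquad\alpha=\Gamma\delta/q^4.$$

> **Algorithm 1: Counting Through the Field** (agent $i$ in cell $c$)
>
> **Input:** $N,\Gamma,\delta,\epsilon$ and integers $n,J\ge1$, $\tau\ge0$.
>
> **Initialize:** $\kappa_i\leftarrow1/N$ and $\gamma_i\leftarrow\alpha$. After each probe, let $Y_i=|y_{i,t}|+\vartheta$.
>
> **For** rounds $j=1,\dots,J$:
>
> 1. **Joint phase.** Repeat $n$ times: draw a fresh $\zeta_i\sim\mathcal N(0,1)$, emit $v_i=\gamma_i\sqrt{\kappa_i}\,\zeta_i$, and set $\kappa_i\leftarrow\kappa_i\max\{1,(\gamma_i/(qY_i))^2\}$.
> 2. **Solo phase.** For each of the $m$ cells in turn, all agents emit $0$ for $\tau$ steps, and then that cell alone probes for one step. In its own turn the agent emits $v_i=\alpha\kappa_i$ and sets, in this order,
> $$\hat\kappa_i\leftarrow\alpha\kappa_i/Y_i,\qquad\gamma_i\leftarrow\alpha\vartheta/Y_i,\qquad\kappa_i\leftarrow\kappa_i\max\{1,\alpha/(8Y_i)\}.$$
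> 3. **Pause.** Emit $0$ for $\tau$ steps.

Random probes add up like $\sqrt{M_c}$. One silent reading therefore rules out a factor of almost $\Gamma^2$ in population. All cells search at once, which avoids losing a factor $m$. The solo phase lets a cell that has found its scale lower its volume $\gamma_i$, so that it stops masking the others.

## 5. Theoretical Analysis

Appendix A contains three preliminary lemmas, and Appendix B contains the full proofs.

### 5.1 An Integral Constraint on Cardinality Invariance

Write $\chi(\Lambda)=2\Lambda+2\log\Lambda+14$.

**Theorem 5.1 (Integral Constraint).** *Let $a>0$ and $\Lambda=\log(F/a)\ge4$. Suppose success requires $\|f_t\|\le F$ for $t<T$ and $(z_0,\dots,z_T)\in\mathcal S$, for a measurable set $\mathcal S$.*

*(a) Suppose an uncontrolled trajectory $\bar z_{t+1}=\Psi(\bar z_t,0)$ with admissible initial state lies outside $\mathcal S$. Suppose also that $\|\Psi(\bar z_t,f)-\bar z_{t+1}\|\le\delta$ for $t<T$ and $\|f\|\le a$. Then every shared policy satisfies*
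$$\sum_{M\ge1}\frac{p_M}M\le T\chi(\Lambda).$$

*(b) Suppose instead that $z_0$ is fixed, observations are exact, and the $w_t$ are i.i.d. and independent of the agents. Assume that the laws of $\Psi(z,f)+w_t$ and $\Psi(z,0)+w_t$ are within total variation distance $\|f\|/a$ for all $z,f$. If the uncontrolled noisy trajectory lies in $\mathcal S$ with probability $p_0$, then*
$$\sum_{M\ge1}\frac{(p_M-p_0)_+}M\le T\chi(\Lambda+1).$$

*Proof sketch.* While the disturbance conceals the forcing, the agents act independently given the common seed. Their total forcing is then a random walk indexed by $M$. Success requires this walk to lie between the levels $a$ and $F$ at some sample. Any random walk spends expected logarithmic time at most $\chi(\Lambda)$ there.

**Significance:** As in Bode's sensitivity integral, a policy has a fixed budget to distribute, here over swarm sizes. Under (a), no policy has success probability bounded away from zero for all large $M$. Part (b) shows that the obstruction does not depend on an intelligent adversary.

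### 5.2 The Capacity of Stabilization

We assume the following.

- **(H1) Instability:** $\Psi$ is $C^2$ with bounded derivatives near $(0,0)$, and $\Psi(0,0)=0$. The operator $A=D_z\Psi(0,0)$ is compact with spectral radius $e^\lambda>1$. Write $B=D_f\Psi(0,0)$.
- **(H2) Self-sensing:** Each $\ell_c$ is a bounded linear functional on $H$ with $\ell_c(Bb(x_c))=1$.
- **(H3) Trained policy:** Each $\mathcal G_c$ is Lipschitz near $0$ and vanishes at $0$. The origin is locally exponentially stable for $\Phi(z)=\Psi(z,\sum_cb(x_c)\mathcal G_c(z))$.

If some finite set of actuators can stabilize the linearization, then (H2) and (H3) can be met. Discard stations with $Bb(x_c)=0$ and use a stabilizing linear feedback.

Set $\Gamma=r/\delta$ and $L=\log\Gamma$.

**Theorem 5.2 (Capacity of Stabilization).** *Under (H1)–(H3) there is $r_0\in(0,1]$ such that, as $L\to\infty$ and uniformly in $r\le r_0$,*
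$$\mathcal C_{\rm hold}=(2+o(1))\,\frac{L^2}\lambda.$$
*For each $\omega>0$, one policy with whole-field sensing succeeds with probability $1-o(1)$, uniformly over $L\le M\le\exp((2-\omega)L^2/\lambda)$.*

**Theorem 5.3 (Local Sensing and Arbitrary Placement).** *Assume (H1)–(H3) and fix $\omega>0$. There are $C,c_0>0$ such that, for all large $\Gamma$ and all $r\le\sqrt\delta$, some shared policy has these properties.*

1. *An agent in $D_c$ uses only $\ell_c(\tilde z_{i,t})$, $\mathcal G_c(\tilde z_{i,t})$, the clock, private coins and at most $C$ real registers.*
2. *For every covering swarm with $\log M\le(2-\omega)L^2/\lambda$ and every adversary, there is an event of probability at least $1-C\Gamma^{-c_0}$ on which the policy solves Hold.*
3. *On this event, from a time $t_1\le L/\lambda$ onward,*
$$\|z_t\|+\|f_t\|\le C\big(re^{-c_0(t-t_1)}+\delta\big),\qquad|u_{i,t}|\le\frac{C(\|z_t\|+\delta)}{M_c}\quad(\xi_i\in D_c).$$

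*Proof sketch.* The instability needs about $L/\lambda$ samples to amplify the noise to the tolerance. By Theorem 5.1, each sample is worth at most about $2L$ in $\log M$. Algorithm 1 achieves this rate on all but a small fraction of the samples.

**Significance:** Only the largest instability exponent enters the leading term. The number of unstable modes, the actuator shape and the dimension do not. In the regime $r\le\sqrt\delta$, the least noise amplification with which one policy serves all covering swarms of size at most $N$, with probability tending to one, is
$$\Gamma=\exp\Big((1+o(1))\sqrt{\tfrac\lambda2\log N}\Big).$$
When $M_c\asymp M$, part 3 gives actions of order $1/M$, bounded total forcing and total squared effort of order $1/M$. These are the three scalings proposed by Zanotta et al. (2026), realized here by a single policy.

### 5.3 The Capacity of Steering

Fix $r$, $F$, $\mathcal Z_0$ and $z_{\rm target}$, and assume the following.

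- **(R1) Regularity:** $\Psi$ is $C^2$, and it and its first two derivatives are bounded on bounded sets. For some $\delta_0>0$, trajectories from $\mathcal Z_0$ stay in a fixed bounded set $\mathcal Z_1$ as long as $\sum_{s<t}(\|f_s\|+\|w_s\|)\le\delta_0$. Also $\inf_{z\in\mathcal Z_1}\|D_f\Psi(z,0)b(x_c)\|>0$ for each $c$.
- **(R2) Trained policy:** The $\mathcal G_c$ are Lipschitz on bounded sets. For some $T_0$, the noise-free training swarm brings every $z\in\mathcal Z_1$ within $r/2$ of the target at step $T_0$, with forcing at most $F/2$.
- **(R3) Control is needed:** Some uncontrolled noise-free trajectory from $\mathcal Z_0$ never comes within $r$ of the target.

**Theorem 5.4 (Capacity of Steering).** *Under (R1)–(R3), as $\delta\to0$ and $T\to\infty$ with $\log T=o(\log(1/\delta))$,*
$$\mathcal C_{\rm reach}=(2+o(1))\,T\log(1/\delta).$$
*For each $\omega>0$, one policy with whole-field sensing succeeds with probability $1-o(1)$, uniformly over covering swarms with $\log M\le(2-\omega)T\log(1/\delta)$.*

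## 6. Examples and Discussion

**Benchmark equations.** On a torus of dimension $d\le2$, consider $\partial_tz=\sigma(D)z+\mathcal N(z)+f$ with periodized Gaussian actuators. Kuramoto–Sivashinsky has symbol $\sigma(k)=|k|^2-|k|^4$. Fisher–KPP has $\sigma(k)=\rho_0-\nu_0|k|^2$. Suppose $\max_k\sigma(k)>0$ and take $H=E=H^2$. Smooth dependence for semilinear parabolic equations (Henry, 1981, §3.4) gives (H1) with
$$\lambda=\Delta t\,\max_k\sigma(k).$$
The operator $B$ has the positive multiplier $\beta=\int_0^{\Delta t}e^{s\sigma}ds$, and the Gaussian has a positive multiplier $\hat b$. Hence (H2) holds with $\ell_c$ a multiple of evaluation at $x_c$.

For small enough $\Delta t$, (H3) also holds with any prescribed sensing radius. Choose a smooth even $\psi$ supported within that radius, with $\hat\psi\ge0$ and $\hat b\hat\psi>\sigma$ at all frequencies. A large multiple of the autocorrelation of a narrow bump works. Take $\Delta t$ with $\hat b\hat\psi<2/\Delta t$.

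The feedback $f=-b*\psi*z$ gives the linearized multiplier $e^{\sigma\Delta t}-\beta\hat b\hat\psi$. It lies in $(-1,1)$, because $\sigma\coth(\sigma\Delta t/2)\ge2/\Delta t$, and it tends to zero at high frequency. The linearized closed loop is therefore a strict contraction. Riemann sums converge in operator norm, so $\mathcal G_c(z)=-|\Omega|m^{-1}(\psi*z)(x_c)$ satisfies (H3) on a fine lattice.

**Private coins are needed.** Suppose agents have no private coins and the swarm consists of $k$ copies of the training swarm. The random walk in the proof of Theorem 5.1(a) becomes $S_k=kS_1$. The sum of $1/k$ over $a<k\|S_1\|\le F$ is at most $\Lambda+1$, so the bound improves to $T(\Lambda+1)$. Such policies can cover at most half of the logarithmic range in Theorem 5.3, asymptotically.

## 7. Conclusion

With sampling, noise and bounded forcing, cardinality invariance has a finite capacity. We computed it to leading order for stabilization and steering, and showed that a trained policy can attain it once the agents count themselves through the field.

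The results are asymptotic and do not predict the numerical transfer factors of a particular network. The optimal policies use the model and a common starting time, and their agents are static with a fixed population. Local sensing is proved optimal only for $r\le\sqrt\delta$. Memoryless policies such as CINOC obey the upper bounds, but we do not know whether they can attain them.

## A. Mathematical Preliminaries

Constants $C$ may change from line to line. They may depend on the plant, the trained policy and $\epsilon$, but not on $\Gamma$, $\delta$, $N$ or the swarm.

### A.1 Logarithmic Occupation of a Random Walk

**Lemma A.1.** *Let $S_M=X_1+\dots+X_M$, with the $X_i$ i.i.d. in a real separable Hilbert space. If $\Lambda=\log(F/a)\ge4$, then*
$$\sum_{M\ge1}\frac1M\,\mathbb P(a<\|S_M\|\le F)\le\chi(\Lambda).$$

*Proof.* First assume finite dimension, and let $\varphi$ be the characteristic function of $X_1$. For a complex $u$ with $|u|=1$ and an integer $k\ge1$,
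$$|1-u^k-k(1-u)|=\Big|(1-u)\sum_{j=0}^{k-1}(u^j-1)\Big|\le\tbinom k2|1-u|^2=k(k-1)(1-\operatorname{Re}u).$$
Take $u=e^{i\langle y,X_1\rangle}$ and average. For $0<x<1$ this gives
$$\begin{aligned}|1-x\varphi(ky)|&\le|1-x+xk(1-\varphi(y))|+k(k-1)\,x\,(1-\operatorname{Re}\varphi(y))\\&\le k^2|1-x\varphi(y)|.\end{aligned}$$
Indeed, since $\operatorname{Re}(1-\varphi)\ge0$, the two terms are at most $k|1-x\varphi(y)|$ and $k(k-1)|1-x\varphi(y)|$.

Let $G\sim\mathcal N(0,2sI)$, so that $\mathbb Ee^{-s\|S_M\|^2}=\mathbb E\varphi(G)^M$. Summing the logarithmic series and taking real parts gives
$$\sum_{M\ge1}\frac{x^M}M\,\mathbb E\big[e^{-s\|S_M\|^2}-e^{-k^2s\|S_M\|^2}\big]=\mathbb E\log\frac{|1-x\varphi(kG)|}{|1-x\varphi(G)|}\le2\log k.$$
The bracket is nonnegative. Monotone convergence allows $x=1$. Fatou's lemma, applied to increasing finite-dimensional projections, removes the restriction on dimension.

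Choose $s=1/(\Lambda F^2)$ and $k=\lceil\Lambda F/a\rceil\le2\Lambda e^\Lambda$. When $a<\|S_M\|\le F$, the bracket is at least $e^{-1/\Lambda}-e^{-\Lambda}\ge1-2/\Lambda$. The sum in the lemma is therefore at most $2(\Lambda+\log(2\Lambda))(1+4/\Lambda)\le\chi(\Lambda)$. ∎

### A.2 Escape and Robustness

**Lemma A.2.** *Under (H1), if $r=\Gamma\delta$ is sufficiently small and $\Gamma\ge1$, some uncontrolled trajectory with $\|\bar z_0\|=\delta$ has $\|\bar z_T\|>r$ at a time $T\le L/\lambda+C$. It satisfies $\|\bar z_t\|\le Cr$ for $t\le T$.*

*Proof.* This is the usual linearized instability argument. Put $\rho=e^\lambda$. Since $A$ is compact, it has an eigenvalue of modulus $\rho$. A unit vector $v$ in an associated real invariant line or plane satisfies $C_1^{-1}\rho^t\le\|A^tv\|\le C_1\rho^t$ for some $C_1\ge1$. Also $\|A^t\|\le C\rho^{3t/2}$.

Start from $\bar z_0=\delta v$. If $\|\bar z_s\|\le2C_1\delta\rho^s$ for $s<t$, then
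$$\|\bar z_t-\delta A^tv\|\le C\sum_{s<t}\rho^{3(t-s)/2}\delta^2\rho^{2s}\le C(\delta\rho^t)^2.$$
By induction, $\delta\rho^t/(2C_1)\le\|\bar z_t\|\le2C_1\delta\rho^t$ while $\delta\rho^t$ is below a small constant. Let $T$ be the first time with $\rho^T>2C_1\Gamma$. Then $\delta\rho^T\le2C_1\rho r$, which is small enough. ∎

**Lemma A.3.** *Under (H1) and (H3) there are $\eta\in(0,1/10]$ and $C,c_0>0$ with the following property. Suppose $\|b(\xi)-b(x_c)\|\le\eta$ on each $D_c$. Suppose a covering swarm uses (3) from time $t_1$, with $|M_c\hat\kappa_i-1|\le4\eta$. If $\|z_{t_1}\|+\delta$ is sufficiently small, then for $t\ge t_1$,*
$$\|z_t\|+\|f_t\|\le C\big(e^{-c_0(t-t_1)}\|z_{t_1}\|+\delta\big),\qquad|u_{i,t}|\le C(\|z_t\|+\delta)/M_c.$$

*Proof.* Near the origin, the bound on $u_{i,t}$ is immediate from (3), and
$$\Big\|f_t-\sum_cb(x_c)\mathcal G_c(z_t)\Big\|\le C(\eta\|z_t\|+\delta).$$
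Thus $\|z_{t+1}-\Phi(z_t)\|\le C(\eta\|z_t\|+\delta)$, with $C$ independent of $\eta$.

Choose $l$ with $\|\Phi^l(z)\|\le\|z\|/4$ near $0$. As $\Phi$ is Lipschitz there,
$$\|z_{t+l}\|\le(\tfrac14+C\eta)\|z_t\|+C\delta,$$
and the intermediate states are bounded by $C(\|z_t\|+\delta)$. Choose $\eta$ with $C\eta\le1/4$ and iterate. ∎

For Hold we fix this $\eta$. We choose the cells so small that the hypothesis on $b$ holds and $|\ell_c(Bb(\xi))-1|\le\eta/2$ on $D_c$.

## B. Full Theoretical Proofs

### B.1 The Integral Constraint

*Proof of Theorem 5.1.* **Part (a).** Let $X_{i,t}\in E$ be the forcing that agent $i$ would apply at time $t$ after observing $\bar z_0,\dots,\bar z_t$. Given the common seed, these vectors are i.i.d. in $i$, and their law does not depend on $M$. Put $S_{M,t}=\sum_{i\le M}X_{i,t}$.

The adversary starts at $\bar z_0$ and adds no sensor error. As long as every forcing so far has norm at most $a$, it takes $w_t=\bar z_{t+1}-\Psi(\bar z_t,f_t)$. Afterwards it takes $w_t=0$.

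Then $f_t=S_{M,t}$ up to and including the first time at which $\|S_{M,t}\|>a$. If there is no such time before $T$, the trajectory is $\bar z$ and the task fails. Otherwise success requires $\|S_{M,t}\|\le F$ at that time. Hence
$$p_M\le\sum_{t<T}\mathbb P(a<\|S_{M,t}\|\le F).$$
Apply Lemma A.1 conditionally on the common seed.

**Part (b).** Fix all positions and coins. Couple the controlled process to an uncontrolled noisy process $\bar z$, using a maximal coupling of the next states while the two have agreed. After they separate, continue them independently.

The conditional law of $\bar z$ does not depend on the positions or coins, so $\bar z$ is independent of them. Define $S_{M,t}$ from $\bar z$ as above. Its summands are i.i.d. given $\bar z$ and the common seed.

Success implies that $\bar z\in\mathcal S$, or that the processes first separate at a step $t<T$ with $\|S_{M,t}\|\le F$. Therefore
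$$\begin{aligned}p_M-p_0&\le\sum_{t<T}\mathbb E\big[\min\{1,\|S_{M,t}\|/a\}\,\mathbf 1_{\|S_{M,t}\|\le F}\big]\\&=\sum_{t<T}\int_0^1\mathbb P(xa<\|S_{M,t}\|\le F)\,dx.\end{aligned}$$
Lemma A.1 bounds the weighted sum over $M$ by $T\int_0^1\chi(\Lambda+\log(1/x))\,dx$. By concavity of $\chi$, this is at most $T\chi(\Lambda+1)$. ∎

### B.2 The Counting Protocol

Let $I_c$ be the set of agents in cell $c$, and define
$$g_{c,t}=\sum_{i\in I_c}b(\xi_i)v_{i,t},\qquad g_t=\sum_cg_{c,t},\qquad W_c=\sum_{i\in I_c}\kappa_i,\qquad\bar g=\frac{\Gamma\delta}{q^2}.$$
A cell may also have *listeners*. They perform its updates, but their probes are not applied and they are not counted in $I_c$.

Fix $\eta\in(0,1/10]$ and $C_0\ge\max\{1,\sup\|b\|\}$. We assume that, whenever $\|g_s\|\le\bar g$ for all $s\le t$, each member or listener of cell $c$ reads
$$y_{i,t}=h_{c,t}(g_t)+o_{c,t}+d_{i,t}.$$
The function $h_{c,t}$ and the number $o_{c,t}$ are determined before the coins of step $t$ are drawn. They satisfy:

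- **(C1) Response:** $h_{c,t}(0)=0$, and the first two derivatives of $h_{c,t}$ are bounded by $C_0$ on $\|g\|\le\bar g$. For $\xi\in D_c$, $|Dh_{c,t}(0)b(\xi)-1|\le\eta$.
- **(C2) Echo:** $|o_{c,t}|\le C_0(\delta+\max_{t-\tau\le s<t}\|g_s\|)$, where an empty maximum is zero.
- **(C3) Noise:** $|d_{i,t}|\le C_0\delta$.

**Proposition B.1.** *Assume (C1)–(C3), $\Gamma\delta\le1$, $1\le M_c\le N$ and $J>4m+3$. Assume also*
$$T_{\rm cnt}:=J\big(n+m+(m+1)\tau\big)\le\sqrt q,\qquad\log N\le2(1-8\epsilon)\,n(J-4m-3)\log\Gamma.\tag{6}$$
*If $\Gamma$ is large in terms of $m,\epsilon,\eta,C_0$, the following hold with probability at least $1-Cq^{-1/2}$, for members and listeners alike.*

*(i) At all times, $\|g_t\|\le\bar g$ and $\kappa_i\le(1+\eta)/M_c$.*

*(ii) Each cell has a round $j_c\le J-3$ with these properties. In earlier rounds, $\|g_{c,t}\|\le q^2\delta$ and its solo readings satisfy $Y_i<\alpha/64$. From round $j_c+3$ onward, its solo readings satisfy $Y_i\ge\alpha/64$.*

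*(iii) Every solo reading with $Y_i\ge\alpha/64$ yields $|M_c\hat\kappa_i-1|\le3\eta$. In particular, this holds for the final weights.*

*Proof.* Put $R=\alpha/\vartheta=\Gamma/q^5$. Each $\kappa_i$ is nondecreasing, and $\gamma_i\le\alpha\le q^{-4}$. Steps 1–4 are an induction over time with hypotheses $W_c\le1$ and $\|g_s\|\le\bar g$. Initially $W_c=M_c/N\le1$.

**Step 1: Agreement.** For two agents following the same cell, $|Y_i-Y_{i'}|\le2C_0\delta$ and $Y_i,Y_{i'}\ge q\delta$. Thus $|\log(Y_i/Y_{i'})|\le2C_0/q$, and the same bound holds for $|\log(\gamma_i/\gamma_{i'})|$.

Every update has the form $\kappa_i\leftarrow\kappa_i\max\{1,\mu_i\}$, with $|\log(\mu_i/\mu_{i'})|\le8C_0/q$. There are at most $\sqrt q$ updates, so
$$\kappa_i=(1+O(q^{-1/2}))\,W_c/M_c.\tag{7}$$

**Step 2: Joint readings.** Let $s_c^2=\sum_{i\in I_c}\gamma_i^2\kappa_i\le\alpha^2$. We claim that, given the past, with probability $1-C/q$,
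$$\|g_{c,t}\|\le qs_c\quad\text{and}\quad Y_i\ge2s_c/q\qquad\text{for all }c\text{ and }i\in I_c.\tag{8}$$
The first bound follows from $\mathbb E\|g_{c,t}\|^2\le C_0^2s_c^2$ and Markov's inequality. It implies $\|g_t\|\le mq\alpha\le\bar g$.

For the second bound, condition also on the coins of the other cells, and suppose their total probe $g'$ has norm at most $(m-1)q\alpha$. By (C1), $Dh_{c,t}(g')b(\xi)\ge1/2$ on $D_c$. So $Z=Dh_{c,t}(g')g_{c,t}$ is a centered Gaussian with standard deviation at least $s_c/2$. Consequently
$$\mathbb P\big(|h_{c,t}(g')+o_{c,t}+Z|\le3s_c/q\big)\le5/q.$$
When $\|g_{c,t}\|\le qs_c$, the Taylor remainder $|h_{c,t}(g_t)-h_{c,t}(g')-Z|$ is at most $C_0q^2s_c^2\le s_c/q$. Outside these exceptional events, $Y_i\ge2s_c/q-C_0\delta+\vartheta\ge2s_c/q$ for all $i\in I_c$ at once. This proves (8).

The total failure probability over all steps is at most $Cq^{-1/2}$. We discard these events.

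**Step 3: Solo readings.** A solo probe follows $\tau$ silent steps, so $|o_{c,t}|\le C_0\delta$. Its norm is at most $C_0\alpha W_c\le\bar g$. By (C1), $|h_{c,t}(g_t)-\alpha W_c|\le(\eta+o(1))\alpha W_c$. Since $\delta=o(\vartheta)$,
$$|Y_i-(\alpha W_c+\vartheta)|\le2\eta(\alpha W_c+\vartheta).\tag{9}$$

**Step 4: Safety.** In a joint step, (8) gives $\sum_{i\in I_c}\kappa_i\mu_i\le1/4$. In a solo step the same bound follows from $Y_i\ge\alpha W_c/2$.

If all $\mu_i\le1$, then $W_c$ is unchanged. Otherwise Step 1 shows that all $\mu_i\ge1/2$, so $\max\{1,\mu_i\}\le2\mu_i$ and the new $W_c$ is at most $1/2$. This closes the induction, and (i) follows from (7).

**Step 5: Life cycle of a cell.** Let $j_c$ be the first round in which $W_c>R^{-2}$ just before the cell's solo probe, or $\infty$ if there is none.

In rounds before $j_c$ we have $s_c\le\alpha/R=\vartheta$. Every probe of the cell then has norm at most $q\vartheta=q^2\delta$. By (9) its solo readings are at most $4\vartheta<\alpha/64$. Hence $\gamma_i\ge\alpha/4$ throughout these rounds.

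By (9), every solo update satisfies
$$W_c^{\rm new}\ge\frac{W_c}{16(W_c+1/R)}\ge\frac{\min\{1,RW_c\}}{32}.$$
The updates in rounds $j_c$, $j_c+1$ and $j_c+2$ therefore raise $W_c$ to at least $1/(32R)$, $1/32^2$ and $1/32$. From round $j_c+3$ onward the solo readings are at least $\alpha/64$. From round $j_c+4$ onward, $\gamma_i\le64\vartheta$ and so $s_c\le64\vartheta$.

**Step 6: Progress.** Call a round *quiet* if it lies in none of the intervals $[j_c,j_c+3]$. At most $4m$ rounds are not quiet.

In the joint phase of a quiet round, $\|g_t\|\le64mq\vartheta$. Each of the preceding $\tau$ steps is silent or belongs to the same phase. Thus (C1)–(C3) give $Y_i\le Cq\vartheta\le q^2\vartheta/4$. If the round precedes $j_c$, each joint step multiplies every weight of cell $c$ by at least
$$\Big(\frac{\alpha/4}{q^3\vartheta/4}\Big)^2=\Gamma^{2(1-8\epsilon)}.$$

Suppose $j_c>J-3$. At least $J-4m-3$ of the first $J-3$ rounds are quiet. Since $W_c\ge1/N$ initially, (6) gives $W_c\ge1>R^{-2}$ before the solo probe of round $J-3$. This contradiction proves (ii).

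**Step 7: Accuracy.** If $Y_i\ge\alpha/64$, then (9) gives $\vartheta=o(\alpha W_c)$. With the weights taken before the update,
$$M_c\hat\kappa_i=\frac{M_c\kappa_i}{W_c}\cdot\frac{\alpha W_c}{Y_i}.$$
By (7) and (9), this lies between $(1-o(1))/(1+2\eta)$ and $(1+o(1))/(1-2\eta)$. As $\eta\le1/10$, (iii) follows. ∎

### B.3 Local Sensing

*Proof of Theorem 5.3.*

**Step 1: Parameters.** Fix $\epsilon<\min\{1/20,\omega/30\}$ and set
$$J=\Big\lceil\frac{4m+3}\epsilon\Big\rceil,\qquad K=\frac{2J(m+1)\lambda}\epsilon,\qquad\tau=\Big\lceil\frac LK\Big\rceil,$$
$$n=\Big\lfloor\frac{(1-3\epsilon)L}{\lambda J}\Big\rfloor-m-(m+1)\tau.$$
For large $L$, we have $T_{\rm cnt}\le(1-3\epsilon)L/\lambda$ and $nJ\ge(1-4\epsilon)L/\lambda$. Also $J-4m-3\ge(1-\epsilon)J$. So (6) holds with $\log N=2(1-13\epsilon)L^2/\lambda$.

Let $P$ be the characteristic polynomial of $A$ on the spectral subspace of eigenvalues of modulus at least $e^{-K}$. This subspace has finite dimension $k$, because $A$ is compact. The operator $P(A)$ vanishes on it, and the spectral radius on the complementary invariant subspace is below $e^{-K}$. Define
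$$Q_t=\sum_{j=0}^{\min(t,k)}P_jA^{t-j},\qquad\widetilde Q_t=\sum_{j=0}^{\min(t,k)}P_jQ_{t-j}.$$
Then $Q_0=\widetilde Q_0=I$ and $Q_t=A^{t-k}P(A)$ for $t\ge k$. Hence
$$\|Q_t\|+\|\widetilde Q_t\|\le Ce^{-Kt}.\tag{10}$$
The policy runs Algorithm 1 with (5) and switches to (3) at $t_1=T_{\rm cnt}$. Since $k$ is independent of $\Gamma$, this gives part 1.

**Step 2: The state stays small.** Let $t<t_1$ and suppose $\|g_s\|\le\bar g=r/q^2$ for $s\le t$. Then $f_s=\sum_jP_jg_{s-j}$ has norm at most $C\bar g\le r$.

Write $z_{s+1}=Az_s+Bf_s+\bar w_s$. If $\|z_s\|\le r$, then $\|\bar w_s\|\le\delta+Cr^2\le C\delta$. Here we use $r\le\sqrt\delta$. Variation of constants gives
$$z_{t+1}=A^{t+1}z_0+\sum_{s\le t}A^{t-s}\bar w_s+\sum_{s\le t}Q_{t-s}Bg_s.\tag{11}$$
Since $\|A^s\|\le Ce^{(1+\epsilon)\lambda s}$ and $(1+\epsilon)(1-3\epsilon)\le1-2\epsilon$, induction gives
$$\|z_s\|\le C\delta\Gamma^{1-2\epsilon}+C\bar g\le C\bar g\le r\qquad(s\le t+1).$$

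**Step 3: The channel conditions.** Apply the output filter in (5) to (11). This gives
$$\begin{aligned}y_{i,t}={}&\ell_cBg_t+\sum_{s<t}\ell_c\widetilde Q_{t-s}Bg_s\\&+\ell_c\Big(Q_{t+1}z_0+\sum_{s\le t}Q_{t-s}\bar w_s+\sum_jP_je_{i,t+1-j}\Big).\end{aligned}$$
The first term satisfies (C1) by the choice of cells. The second is determined by the past. By (10) it is at most $C\max_{t-\tau\le s<t}\|g_s\|+Ce^{-K\tau}\bar g$, and $e^{-K\tau}\bar g\le\delta$. This is (C2). The third term is $O(\delta)$ by (10), which is (C3).

**Step 4: Conclusion.** On the event of Proposition B.1, Step 2 keeps the state and forcing below $r$ until the switch. It also gives $\|z_{t_1}\|\le Cr/q^2$. The final weights are accurate to $3\eta$.

Lemma A.3 now gives part 3. It also bounds the later states and forcing by $C(r/q^2+\delta)\le r$, which gives part 2. ∎

### B.4 The Capacity of Stabilization

*Proof of Theorem 5.2.*

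**Step 1: Upper bound.** Choose $r_0$ so that Lemma A.2 applies and its trajectory stays well inside the neighborhood in (H1). Theorem 5.1(a) applies with $F=r$, $a=\delta/C$ and $T\le L/\lambda+C$. Hence
$$\mathcal C_{\rm hold}\le2L^2/\lambda+O(L\log L).$$

**Step 2: The policy.** When $r>\sqrt\delta$, the nonlinear effects of a large probe can exceed the noise. The swarm must therefore begin control soon after its first large probe. We use independent placement to infer all populations from one cell.

Fix $\epsilon<\min\{1/20,\omega/30\}$. Run Algorithm 1 with the single cell $D_1$, using (4) with $\ell_1$. Agents in the other cells act as listeners. Take
$$\tau=0,\qquad n=\lceil1/\epsilon\rceil,\qquad J=\Big\lfloor\frac{(1-5\epsilon)L}{\lambda(n+1)}\Big\rfloor.$$
For large $L$ we have $n(J-7)\ge(1-7\epsilon)L/\lambda$. So (6), with one cell, holds for $\log N=2(1-15\epsilon)L^2/\lambda$.

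At its first solo reading with $Y_i\ge\alpha/64$, agent $i$ stores $\kappa_i^*=\hat\kappa_i$. It follows the protocol for three more rounds, even if this goes past round $J$, capping $\kappa_i$ at $2\kappa_i^*$. An agent in $D_c$ then switches to (3) with weight $\kappa_i^*\nu(D_1)/\nu(D_c)$.

Let $L\le M\le N$. By Chebyshev's inequality, with probability $1-o(1)$ we have $M_c=(1+o(1))M\nu(D_c)$ for all $c$, uniformly in $M$. Fix such a placement.

**Step 3: An auxiliary run.** While $\|z_t\|\le r/q$, the readings satisfy (C1)–(C3) with
$$h_{1,t}(g)=\ell_1\big(\Psi(z_t,g)-\Psi(z_t,0)\big),\qquad o_{1,t}=0.$$
Consider an auxiliary run with no capping and no switching. From the first time that $\|z_t\|>r/q$, replace its readings by $\ell_1Bg_t$. Proposition B.1 applies to this run, and we work on its event.

Choose an equivalent norm with $\|A\|_*\le e^{(1+\epsilon/2)\lambda}$. Before round $j_1$, the forcing is at most $q^2\delta$. As long as $\|z_t\|\le r/q\le1/q$, it follows that
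$$\|z_{t+1}\|_*\le e^{(1+\epsilon)\lambda}\|z_t\|_*+Cq^2\delta.$$
This period lasts at most $(1-5\epsilon)L/\lambda$ steps. Hence $\|z_t\|\le Cq^2\delta\,\Gamma^{1-4\epsilon}=C\bar g$ throughout it.

Rounds $j_1,\dots,j_1+3$ contain a bounded number of steps, with forcing at most $\bar g$. So $\|z_t\|\le C\bar g<r/q$ until the end of round $j_1+3$. No reading has been replaced by then.

**Step 4: Switching.** By parts (ii) and (iii) of Proposition B.1, every agent stores its value in one of the rounds $j_1,\dots,j_1+3$, and $|M_1\kappa_i^*-1|\le3\eta$. By part (i), the cap is inactive during these rounds, since $1+\eta\le2(1-3\eta)$. No agent switches before the end of round $j_1+3$. The real and auxiliary runs therefore agree until then. The control weights are accurate to $4\eta$ for large $L$.

All agents switch within three further rounds. During those rounds the cap gives $W_1\le3$. By Markov's inequality, all remaining total probes are at most $\bar g=q^2\alpha$ with probability $1-o(1)$. Agents that have switched contribute forcing at most $C(\|z_t\|+\delta)$. The number of steps is bounded, so the state and forcing remain $O(\bar g)$.

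Lemma A.3 then keeps them below $C(\bar g+\delta)\le r$ forever. Thus $p_M\ge1-o(1)$ uniformly for $L\le M\le N$, and
$$\mathcal C_{\rm hold}\ge(1-o(1))(\log N-\log L-1).$$
Letting $\epsilon\to0$ completes the proof. ∎

### B.5 The Capacity of Steering

*Proof of Theorem 5.4.*

**Step 1: Upper bound.** The trajectory in (R3) stays in $\mathcal Z_1$. By (R1), Theorem 5.1(a) applies with $a=\delta/C$, where $C$ is independent of $T$. This gives $\mathcal C_{\rm reach}\le(2+o(1))T\log(1/\delta)$.

**Step 2: Choice of cells.** Suppose $\|b(\xi)-b(x_c)\|\le\eta$ on $D_c$ and the weights are accurate to $3\eta$. Over $T_0$ steps from any point of $\mathcal Z_1$, the Lipschitz bounds show that the state and forcing under (3) differ from those in (R2) by at most $C(\eta+\delta)$. Fix $\eta\le1/10$ so that this is below $\min\{r,F\}/2$ for small $\delta$.

For $z$ near $\mathcal Z_1$, define
$$\beta_c(z)=\frac{D_f\Psi(z,0)b(x_c)}{\|D_f\Psi(z,0)b(x_c)\|^2}.$$
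By (R1) we can shrink the cells so that $|\langle\beta_c(z),D_f\Psi(z,0)b(\xi)\rangle-1|\le\eta$ for all $z\in\mathcal Z_1$ and $\xi\in D_c$.

**Step 3: Counting.** Run Algorithm 1 with
$$\Gamma=1/\delta,\qquad\tau=0,\qquad J=\lceil(4m+3)/\epsilon\rceil,\qquad n=\lfloor(T-T_0)/J\rfloor-m.$$
Use (4) with $\ell_c$ replaced by $\langle\beta_c(\tilde z_{i,t}),\cdot\rangle$. Then idle until time $T-T_0$, and use (3) afterwards.

Eventually $T\le\sqrt q$, and (6) holds with $\log N=2(1-10\epsilon)T\log(1/\delta)$. While the probes are at most $\bar g=q^{-2}$, the accumulated input is at most $T(q^{-2}+\delta)\le\delta_0$. So the state stays in $\mathcal Z_1$.

There $\beta_c(\tilde z_{i,t})=\beta_c(z_t)+O(\delta)$, and (C1)–(C3) hold with
$$h_{c,t}(g)=\langle\beta_c(z_t),\Psi(z_t,g)-\Psi(z_t,0)\rangle,\qquad o_{c,t}=0.$$
By Proposition B.1, with probability $1-o(1)$ the probes stay below $F$, the weights are accurate to $3\eta$, and $z_{T-T_0}\in\mathcal Z_1$. Step 2 then gives success for every covering swarm of size at most $N$.

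An independently placed swarm of size $M\ge\log(1/\delta)$ is covering with probability $1-o(1)$. Summing $p_M/M$ over $\log(1/\delta)\le M\le N$ and letting $\epsilon\to0$ gives the lower bound. ∎
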